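# Optimal Settling Times of Gradient Neural Network Observers with Static Nonlinear Injection in Steady Cruise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how fast a neural network disturbance observer can settle when its weights follow the gradient law with fixed gains and only its static output injection is free. The setting is noise-free steady cruise: the regressor and the disturbance are constant, and the disturbance is zero if the weight law has leakage. Let $L$ be the logarithm of the ratio of the initial error bound to the required accuracy, and measure time in units set by the adaptation gain. Firstly, lower bounds are derived for all continuous injections that vanish at zero, and they exclude practical fixed-time convergence. Then, stronger bounds are derived for nondecreasing injections. Finally, matching injections are designed. Without leakage, the optimal worst-case settling time as $L\to\infty$ is $2\sqrt L+O(1)$, and among nondecreasing injections it is asymptotic to $3(\pi/2)^{1/3}L^{2/3}$. With leakage, the two optima have orders $\ln L$ and $\sqrt L$, and their leading constants are also found.

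## 1 Introduction

A fault-tolerant flight controller depends on how quickly it estimates the lumped disturbance. For hypersonic vehicles, Zhao and Hao [1] combine a two-power output injection, of the kind used in fixed-time control [2], with a gradient weight law that is linear in the output error. Their Theorem 1 asserts that the disturbance estimate reaches a small neighborhood of the true value in fixed time. However, standard fixed-time observers are nonlinear in the disturbance channel as well [3]. This raises the question of how much a nonlinear injection can achieve alone.

In steady cruise the error system is a harmonic oscillator whose damping is the injection, so the closest earlier work concerns damping. Amann and Díaz [4] and Vázquez [5] study special orbits that stop in finite time under strong friction. For power-law damping with a linear spring, bounds independent of the initial data are known to fail; see the discussion in [6]. Ghisi, Gobbino and Haraux [7] obtain arbitrarily fast decay with time-dependent damping, and ask for optimal rates under restrictions on the damping. Ruderman [8] outperforms critical damping with a law that also uses position, which here is the unmeasured disturbance error. Abdel Aal et al. [9] derive convergence limits from a prescribed gain envelope. None of these works optimizes over static injections of unrestricted gain and shape.

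The contributions of this paper are as follows. Firstly, under the steady-cruise assumptions of Section 2, the optimal worst-case settling time is determined as $L\to\infty$. With $\kappa$ the normalized leakage and

$$\tau=\int_0^\infty\frac{dw}{1+\kappa w+w^2},$$

the optimal normalized times are:

| Injection | $\kappa=0$ | $\kappa>0$, zero disturbance |
|---|---|---|
| continuous | $2\sqrt L+O(1)$ | $\kappa^{-1}\ln L+O(1)$ |
| continuous, nondecreasing | $(3+o(1))(\pi L^2/2)^{1/3}$ | $(2+o(1))\sqrt{\tau L/\kappa}$ |

Then, in each case, a single injection is shown to attain the optimal order at any fixed accuracy without knowing the initial error bound. Finally, it follows that Theorem 1 of [1] does not hold uniformly over the initial weights, and that no other continuous static injection vanishing at zero makes both estimation errors settle in fixed time.

## 2 Problem Formulation

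### 2.1 The error dynamics of the observer

Consider one channel $\dot\xi=f+d$ of the vehicle, where $f$ is known and $d$ is the lumped disturbance. The observer is

$$\dot{\hat\xi}=f+\hat d-J(\hat\xi-\xi),\qquad \dot{\hat W}=-\Gamma\big((\hat\xi-\xi)\phi+k\hat W\big),\qquad \hat d=\hat W^T\phi, \tag{1}$$

with $\Gamma>0$ and $k\ge0$. The injection used in [1] is

$$J(w)=\big(l_1|w|^{\alpha}+l_2|w|^{\beta}+l_3|w|\big)\operatorname{sgn}w,\qquad l_i>0,\quad 0<\alpha<1<\beta. \tag{2}$$

**Assumption 1.** The regressor $\phi\ne0$ and the disturbance $d$ are constant, and $kd=0$.

**Assumption 2.** The injection $J:\mathbb R\to\mathbb R$ is continuous and $J(0)=0$.

Put $\omega=\sqrt\Gamma\|\phi\|$, $\kappa=\Gamma k/\omega$, $x=\omega(\hat\xi-\xi)$, $y=\hat d-d$ and $g(x)=J(x/\omega)$. With time measured in units of $1/\omega$,

$$\dot x=y-g(x),\qquad \dot y=-x-\kappa y. \tag{3}$$

The norm $r=\sqrt{x^2+y^2}$ satisfies $r\dot r=-xg(x)-\kappa y^2$. It is therefore nonincreasing if $xg(x)\ge0$ for all $x$.

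**Remark 1.** The weight law printed in [1] has the opposite sign on $(\hat\xi-\xi)\phi$, but the cancellation in its equation (8) requires the sign in (1). The printed sign gives $\dot y=x-\kappa y$. A solution from $(0,R)$ then has $x\ge0$ and $y\ge Re^{-\kappa t}$, so fixed-time convergence fails in that case too.

### 2.2 Worst-case settling time

Let $T_g(R,\epsilon)$ be the least $T$ such that every maximal solution of (3) with $r(0)\le R$ exists for all $t\ge0$ and satisfies $r(t)\le\epsilon$ for $t\ge T$. It is infinite if no such $T$ exists.

Let $T^*(L)$ be its infimum over all continuous $g$ with $g(0)=0$, and let $T^*_\uparrow(L)$ be the infimum over those that are nondecreasing. By scaling, both depend on $R,\epsilon$ only through $L=\ln(R/\epsilon)$. Throughout, $\kappa$ is fixed and implied constants may depend on it. Define

$$h(Y)=\int_1^Y\frac{dw}{1+\kappa w}=\begin{cases}Y-1,&\kappa=0,\\ \kappa^{-1}\ln\dfrac{1+\kappa Y}{1+\kappa},&\kappa>0.\end{cases}$$

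The first lemma says that a large injection keeps $x$ small and thereby stalls the learning.

**Lemma 1.** Let $0<a\le b$. Suppose a solution starts at $(x_0,y_0)\ne(a,g(a))$ with $0\le x_0\le a$ and $b<y_0\le g(a)$. Then $y(t)>b$ for $0\le t<h(y_0/b)$.

**Proof:** While $y>0$, we have $\dot x>0$ at $x=0$. Thus $x>0$ for $t>0$, and $y$ strictly decreases. Hence $\dot x<0$ at $x=a$, so $x\le a$ and $\dot y\ge-b-\kappa y$. Integration gives the claim. ∎

For (2) and large $R$, the equation $g(a)=R$ has a root $a$ of order $R^{1/\beta}$. Lemma 1 with $b=a$ shows that, from $(0,R)$, the disturbance error itself exceeds a fixed $\epsilon$ for a time of order at least $R^{1-1/\beta}$ if $\kappa=0$, and $\ln R$ if $\kappa>0$.

**Lemma 2.** Let $z''-\kappa z'+z=0$, $z(0)=1$, $z'(0)=0$. The first positive zero of $z$ is $\tau$, and $z'<0$ on $(0,\tau]$. A solution of (3) on $[-\sigma,0]$, where $\sigma\le\tau+1$, satisfies

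$$y(-\sigma)=-\int_0^\sigma z'(\sigma-\rho)\,g(x(-\rho))\,d\rho+O(r(0)),$$

$$|x(-\sigma)|=O\Big(r(0)+\max_{-\sigma\le t\le0}|g(x(t))|\Big).$$

**Proof:** The ratio $w=-z'/z$ solves $w'=1+\kappa w+w^2$ with $w(0)=0$, so it is positive and blows up at $\tau$. The estimates follow from variation of constants, with $g(x(t))$ regarded as an input. In reversed time $y''-\kappa y'+y=g$, and the impulse response is $-z'$. ∎

### 2.3 Lower bound for arbitrary injections

**Theorem 1.** As $L\to\infty$, $T^*(L)\ge2\sqrt L-O(1)$ if $\kappa=0$, and $T^*(L)\ge\kappa^{-1}\ln L-O(1)$ if $\kappa>0$.

**Proof:** Take $\epsilon=1$, $R=e^L$, $R'=R/L$, and assume $T=T_g(R,1)<\infty$. Set

$$C=\max_{|x|\le R'}\frac{g(x)\operatorname{sgn}x}{\max(|x|,1)}\ge0.$$

Then

$$\dot r\ge-(C+\kappa)r\qquad\text{whenever }1\le r\le R'. \tag{4}$$

If $C\le1$, this gives $T\ge(L-\ln L)/(1+\kappa)$, which suffices. Otherwise, replacing $g(x)$ by $-g(-x)$ if necessary, we have $g(a)=Cb$ for some $a\in(0,R']$ and $b=\max(a,1)$. If $C\ge L$, Lemma 1 applied at $(0,Lb)$ gives $T\ge h(L)$, which also suffices.

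Let $1<C<L$, and take a solution through $(0,Cb)$. By Lemma 1 and (4), it keeps $r>1$ for a time at least $h(C)+\ln b/(C+\kappa)$. If $Cb<R'$, Peano's theorem and (4) extend it backward inside $r\le R'$ for a further time $\ln(R'/(Cb))/(C+\kappa)$. If $Cb\ge R'$, then $\ln b\ge\ln(R'/C)$ already. In both cases,

$$T\ge h(C)+\frac{L-2\ln L}{C+\kappa}.$$

Minimizing over $C>1$ proves both bounds. ∎

## 3 Main Results

This section first strengthens the lower bound for nondecreasing injections, a class that contains (2). It then designs injections that match all four bounds.

### 3.1 Lower Bound for Nondecreasing Injections

Fast decay occurs in runs. Starting a new run costs a time of about $\tau$, while a long run forces another solution to move slowly. The proof balances these two losses.

**Theorem 2.** As $L\to\infty$, $T^*_\uparrow(L)\ge(3-o(1))(\tau L^2)^{1/3}$ if $\kappa=0$, and $T^*_\uparrow(L)\ge(2-o(1))\sqrt{\tau L/\kappa}$ if $\kappa>0$.

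**Proof:** We may assume that $g$ is smooth. Indeed, let $\hat g$ be a mollification of $g$ minus its value at zero. By monotonicity, solutions for $g$ and $\hat g$ with the same initial point in $r\le R$ differ by at most $t\sup_{[-R,R]}|g-\hat g|$ at time $t$. The replacement thus costs at most $\ln2$ in $L$.

Take $\epsilon=1$, $R=e^L$ and $T=T_g(R,1)$. We may assume that $T$ is at most twice the claimed leading term. Fix $0<\eta<1/(2+\kappa)$. Constants $c$ may depend on $\kappa$ and $\eta$, and all estimates are uniform in $g$.

Define $S$ by $h(S)=T+1$. Lemma 1 gives

$$0\le g(x)/x\le S\qquad(1\le|x|\le R/S). \tag{5}$$

Let $K=L^{1/2}$ if $\kappa=0$ and $K=L^{2/3}$ if $\kappa>0$, so that $\ln S=o(K)$. Call the decrease of $\ln r$ along a solution arc its *drop*. Let $D$ be the supremum of the durations of arcs in $1<r\le R$ with drop at most $2K$. Then $D\le T$.

**Step 1. Decomposition into runs.** Consider an arc of duration $\theta_A$ in the annulus $\mathcal A=\{2/\eta\le r\le R/(2S)\}$. For $x\ne0$, put $v=-\dot x/x$ and $\zeta=y/x$. Then

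$$v+\zeta=g/x,\qquad \dot\zeta=-1+(v-\kappa)\zeta,\qquad \dot v=1+\kappa\zeta+v^2-g'v. \tag{6}$$

Define two sets of times,

$$U=\{v>\eta,\ |\zeta|<1/\eta\},\qquad F=\{v\ge1/\eta,\ |\zeta|\le1\}\subset U.$$

On the closure of $U$, we have $|x|>1$ and $\eta\le v\le\bar S:=S+1/\eta$. In each component of $U$ that meets $F$, call the interval from its first to its last point in $F$ a *run*. Since $F$ is compact, there are finitely many runs.

Let $\Lambda$ be the integral of $v$ over all runs. Almost everywhere, $\ln\max(|x|,|y|)$ decreases at rate $v$ when $|y|\le|x|$, and at rate at most $1+\kappa$ otherwise. Therefore

$$\text{drop}\le\Lambda+\theta_A/\eta+1=\Lambda+o(L). \tag{7}$$

**Step 2. The time between runs.** We claim that consecutive runs are separated by a time at least $\gamma=\gamma(\kappa,\eta)$, where $\gamma\to\tau$ as $\eta\to0$.

Let $(x_0,y_0)$ be the state at the left end of the later run's component of $U$, and $(x_1,y_1)$ the state at the start of that run. By reflection, assume $x>0$. Between these states $x$ decreases. At the first state, one of three equalities holds.

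- If $\zeta=-1/\eta$, then $v\ge1/\eta>\kappa$ and $\dot\zeta<0$. The solution cannot enter $U$ here.
- If $\zeta=1/\eta$, then $y$ must fall from $x_0/\eta$ to at most $x_0$, while $\dot y\ge-x_0-\kappa y$. This takes a time at least $h(1/\eta)$.
- If $v=\eta$, put $G=g(x_0)=y_0+\eta x_0$. Since $G\ge g(x_1)\ge(1/\eta-1)x_1$, the second state has norm at most $4\eta G$. Suppose the elapsed time is $\sigma\le\tau$. Lemma 2 gives $x_0=O(G)$ and $y_0\le G(1-z(\sigma))+O(\eta G)$. Thus $z(\sigma)=O(\eta)$, with a constant depending only on $\kappa$.

This proves the claim. From now on, $\eta$ is small enough that $\gamma>0$.

**Step 3. A slow companion for each run.** Take a piece of a run, of duration $\theta$, on which $x$ falls from $x_0$ to $x_1=x_0e^{-\ell}>1$, where $0<\ell\le K$.

Start a second solution at $(x_0,g(x_0))$, and mark its quantities with a tilde. By (5), its initial norm is at most $2Sx_0\le R$. Whenever $\dot x=0$ and $x>0$, one has $\ddot x=-x-\kappa g(x)<0$. Hence $\dot{\tilde x}<0$ after the initial instant, and the companion reaches $x_1$ after a time $\tilde\theta\le T$.

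Parametrize both solutions by $s=\ln(x_0/x)\in[0,\ell]$. Integrals below are over this interval, and primes denote $d/ds$, except that $g'=dg/dx$. In particular, $\theta=\int1/v$ and $\tilde\theta=\int1/\tilde v$.

Put $m=1+\kappa g/x\ge1$ and $\delta=v-\tilde v$. By (6), both $v$ and $\tilde v$ satisfy the first equation below, which implies the second:

$$v'=v+\frac mv-g'-\kappa,\qquad \delta'=\delta-\frac{m\delta}{v\tilde v}. \tag{8}$$

As $\delta(0)=v(0)\ge\eta$, we have $0<\delta\le v$ throughout.

At the end, $\tilde y/x_1\ge\delta(\ell)-1/\eta$. Put $Y=\max(1,\delta(\ell)-1/\eta)$. By Lemma 1, the companion keeps $r\ge x_1$ for a further time $h(Y)$. Its total drop is at most $\ell+\ln(2S)\le2K$, so

$$\tilde\theta+h(Y)\le D. \tag{9}$$

*Case $\kappa=0$.* Here $\delta'=\delta+1/v-1/\tilde v$. Integration and (9) give

$$\int\delta=\tilde\theta-\theta+\delta(\ell)-\delta(0)\le D+c.$$

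The ratio $u=\tilde v/v\in[0,1)$ satisfies $u(0)=0$ and

$$uu'=\frac{1-u^2}{v^2}-\frac{u(1-u)g'}{v}.$$

Thus $(u^2)'\le2/v^2$. Also, the nonnegative function $-u-\ln(1-u)$ starts at zero and has derivative $(1+u)/v^2-ug'/v$. Hence $\int ug'/v\le2\theta/\eta$.

By (8), $1\le(\ln(v/\bar S))'+g'/v$. Multiply by $u^2$ and integrate by parts. The boundary term is nonpositive, so

$$\int u^2\le\int\ln(\bar S/v)\,(u^2)'+\int\frac{ug'}v\le c\,\theta\ln L.$$

Finally, $1\le\sqrt{1-u}+u=\sqrt{\delta/v}+u$. The Cauchy–Schwarz inequality yields

$$\ell\le\sqrt{\theta(D+c)}+\sqrt{cK\theta\ln L}=B\sqrt\theta,\qquad B=\sqrt D+o(L^{1/3}). \tag{10}$$

*Case $\kappa>0$.* Now $m/v=\kappa+(1+\kappa\zeta)/v\le\kappa+c/v$, and $\ln\delta(\ell)\le\kappa h(Y)+c$. Integrating $(\ln\delta)'$ in (8) and using (9) gives

$$\ell\le\kappa D+c+c\int\frac1{v\tilde v}.$$

By (8), $(1/v)'\ge-c/v$. Since $0<1/v\le1/\eta$, it follows that $\int|(1/v)'|\le c(1+\theta)$. Equation (8) and $m\ge1$ also give $1/\tilde v\le1/v+\delta-\delta'$. Divide by $v^2$, integrate by parts and use $\delta\le v$:

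$$\int\frac1{v^2\tilde v}\le c\theta+\frac1\eta+2\int|(1/v)'|\le c(1+\theta).$$

The Cauchy–Schwarz inequality and $\int1/\tilde v\le T$ now yield

$$\ell\le\kappa D+c+c\sqrt{T(1+\theta)}. \tag{11}$$

**Step 4. Summation.** Suppose the arc has $n$ runs. By Step 2, their total duration plus $n\gamma$ is at most $\theta_A+\gamma$.

For $\kappa=0$, cut the runs into at most $n+\Lambda/K$ pieces with $\ell\le K$. Apply (10) and $2\sqrt{\gamma\theta}\le\theta+\gamma$ to get

$$\Lambda\le\frac{B}{2\sqrt\gamma}\Big(\theta_A+\gamma+\frac{\gamma\Lambda}K\Big).$$

Here $B/K\to0$ and $\theta_A=O(L^{2/3})$.

For $\kappa>0$, the right side of (11) is $o(K)$. No run can therefore contain a piece with $\ell=K$, and (11) applies to whole runs. Summing gives $\Lambda\le\kappa D\theta_A/\gamma+O(L^{3/4})$.

By (7), every arc in $\mathcal A$ thus satisfies

$$\text{drop}\le\Phi(D)\,\theta_A+o(L),\qquad \Phi(D)=\begin{cases}\frac12\sqrt{D/\gamma},&\kappa=0,\\ \kappa D/\gamma,&\kappa>0.\end{cases} \tag{12}$$

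Choose an arc from the definition of $D$ with duration at least $D-1$. By the definition of $T$, it extends to a solution that goes from $r=R$ to $r=1$ in time at most $T$. Remove the chosen arc and intersect the remainder with $\mathcal A$. This leaves at most two arcs, of total duration at most $T-D+1$ and total drop at least $L-2K-\ln(4S/\eta)$. Consequently,

$$L-o(L)\le\Phi(D)(T-D)\le\begin{cases}(T/3)^{3/2}/\sqrt\gamma,&\kappa=0,\\ \kappa T^2/(4\gamma),&\kappa>0.\end{cases}$$

Let $L\to\infty$ and then $\eta\to0$. ∎

### 3.2 Injection Design

The design prescribes one fast orbit and adds narrow bottlenecks that pull the other orbits close to it.

**Step 1. The fast orbit.** Let $p$ be even, positive and locally Lipschitz on $x\ne0$, and periodic in $\ln|x|$ for small $|x|$. Define

$$\psi(x)=\int_0^x\frac{dw}{p(w)},\qquad v(x)=p(x)\Big(1+\kappa\frac{\psi(x)}x\Big),\qquad g(x)=\psi(x)+xv(x), \tag{13}$$

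with $g(0)=0$. Then $g$ is odd and locally Lipschitz, and $xg(x)>0$ for $x\ne0$. On $x>0$, it increases wherever $p$ is nondecreasing. With $q=y-\psi(x)$, system (3) becomes, almost everywhere along nonzero solutions,

$$\dot x=q-xv(x),\qquad \dot q=-(\kappa+1/p)\,q. \tag{14}$$

The curve $q=0$ is invariant. Travel time along it is measured by

$$\Theta(x)=\int_1^x\frac{dw}{w\,v(w)}.$$

**Step 2. Convergence of all solutions.** Divide $(0,\infty)$ into *cells* $[a,a^+]$ whose endpoints accumulate only at $0$ and $\infty$. A cell has *length* $\ln(a^+/a)$ and *crossing time* $\Theta(a^+)-\Theta(a)$. Put $Z=(\tau+2)e^{\kappa(\tau+1)}$.

**Lemma 3.** Suppose that $\psi(x)/x\le Z+1$. Suppose also that every cell meeting $(0,R]$ has length at most $\bar\ell$ and satisfies $v\le\bar v$ and

$$v(a^+)\,\frac{a^+}{a}\Big(1+\max_{[a,a^+]}v\Big)\le\nu\le\frac12. \tag{15}$$

Let $E=\sup_{0<x\le R}[\Theta(x)-\Theta(x/(\bar v+Z+3))]$. Then, for $\epsilon<R$,

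$$(1-\nu)\,T_g(R,\epsilon)\le\Theta(R)-\Theta(\epsilon)+H+2E+2, \tag{16}$$

where

$$H=\begin{cases}(\bar v+1)(\bar\ell+1),&\kappa=0,\\ 1+\kappa^{-1}\big[\bar\ell+\ln((\bar v+1)(\bar\ell+1))\big],&\kappa>0.\end{cases}$$

**Proof:** Take a nonzero solution with $r(0)\le R$. By (14) and symmetry, assume $q\ge0$. Both $q$ and $r$ are nonincreasing, and $r\le(Z+2)|x|+q$.

Let $t_1\le\infty$ be the first time at which $x\ge0$. Before $t_1$, we have $\frac d{dt}\Theta(|x|)\le-1$ and $\dot x\ge q$. For $1\le t\le t_1$, the latter gives $q(t)\le|x(t-1)|$, so $r(t)\le(Z+3)|x(t-1)|$. Hence

$$\Theta(r(t))\le\Theta(R)-t+1+E\qquad(0\le t\le t_1), \tag{17}$$

the case $t\le1$ being immediate. If $t_1=\infty$, this proves (16).

After $t_1$, we have $x>0$. Put $\delta=q/x$ and $s=-\ln x$. If $q>0$, then $\frac d{dt}(x/q)\ge1-\bar vx/q$. Since $(1-e^{-\bar v})/\bar v\ge1/(\bar v+1)$, it follows that $\delta\le\bar v+1$ for $t\ge t_2:=t_1+1$. This also holds if $q=0$. Thus $\Theta(r)\le\Theta(x)+E$ for $t\ge t_2$. Moreover, (14) and $p\le v$ give

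$$\dot s=v-\delta,\qquad \frac d{dt}\big(\Theta(x)+\delta\big)\le-1+\delta\dot s. \tag{18}$$

Let $t_4\le\infty$ be the first time at or after $t_2$ at which $x$ is a cell endpoint and $\dot x\le0$. Once this happens at an endpoint $a$, we have $q\le av(a)$ forever, and comparison in (14) keeps $x\le a$. So at each $t\ge t_4$, the point $x$ lies in a cell for which $q\le a^+v(a^+)$. By (15),

$$\delta\le\nu,\qquad \delta\dot s\le\nu\qquad(t\ge t_4).$$

Over any subinterval of $[t_2,t_4]$, the variable $s$ increases by at most $\bar\ell$. For $\kappa=0$, put $t_3=t_2$ and $\delta_*=\bar v+1$. For $\kappa>0$, we have $\delta\le(\bar v+1)e^{\bar\ell-\kappa(t-t_2)}$ on $[t_2,t_4]$, and we put $t_3=\min(t_4,t_2+H-1)$ and $\delta_*=1/(\bar\ell+1)$.

If $t_3<t_4$, then $\delta\le\delta_*$ on $[t_3,t_4]$. Checking both signs of $\dot s=v-\delta$ shows that $\delta\dot s\le\min(v,\delta_*)\dot s$ there. Since $v$ is a function of $s$, the integral of the right side from $t_3$ to any $t\le t_4$ is at most $\delta_*\bar\ell$. If $t_3=t_4$, then $\delta(t_3)\le1\le\delta_*(1+\bar\ell)$. In either case, (18) gives

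$$\Theta(x(t))\le\Theta(r(t_1))+\delta_*(1+\bar\ell)-(1-\nu)(t-t_3)\qquad(t\ge t_3).$$

Combine this with (17) and $t_3-t_2+\delta_*(1+\bar\ell)\le H$ to obtain

$$\Theta(r(t))\le\Theta(R)-(1-\nu)t+H+2E+2.$$

For $t\le t_3$, the same inequality follows from (17) and the monotonicity of $r$. This proves (16). ∎

**Step 3. Two types of cell.** A cell is built upward from a point $a$ at which $p(a)=\mu$ and $\psi(a)/a\in[0,Z]$, and it ends with $p(a^+)=\mu^+$. It has parameters $V$ and $\ell$, with $V$ large. The positive values $\mu,\mu^+$ are chosen small after $V$ and $\ell$. In this step, $s=\ln(x/a)$, and we use

$$\int_0^\ell\frac{ds}{\mu+s/\mu}=\mu\ln(1+\ell/\mu^2)\to0\qquad(\mu\to0).$$

A *notch cell* has length $\ell\le1$ and

$$p=\min\{V,\ \mu+s/\mu,\ \mu^++(\ell-s)/\mu^+\}.$$

Its crossing time is at most $\int ds/p\le\ell/(V-1)$. Also $\psi/x\le Ze^{-s}+\ell/2$, which is at most $Z+1$ in the cell and at most $Z$ at its top.

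A *step cell* has $\ell\ge\ln V$ and consists of two parts. On $0\le s\le\ell$, take $p=\min\{V,\mu+s/\mu\}$. Here $g$ increases and $\psi/x\le Ze^{-s}+2/V$. At the end of this part, $\psi\le x$, and the value $G$ of $g$ satisfies $Vx\le G=O(Vx)$.

In the second part, hold $g\equiv G$ and continue the graph of $\psi$ along the backward orbit of (3). By Lemma 2, $y/G=1-z(\sigma)+O(1/V)$ after a backward time $\sigma$. So $y$ reaches $G$ within a time $\tau+O(1/V)$. Until then, $x$ and $y$ increase with $\sigma$, and

$$p=\frac{dx}{dy}=\frac{G-y}{x+\kappa y}$$

strictly decreases from $V$ to $0$. End the cell when $p=\mu^+$. This agrees with (13). Integrating $dy/d\sigma=x+\kappa y$ gives $y/x\le(1+\sigma)e^{\kappa\sigma}\le Z$, and Lemma 2 gives $x=O(G)$.

Thus $g$ is nondecreasing on a step cell, and

$$\ell\le\text{length}\le\ell+\ln V+O(1),\qquad \text{crossing time}\le\ell/V+\tau+O(1/V). \tag{19}$$

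For $\kappa=0$, the flat part is a state-triggered analogue of the undamped quarter period used in [7].

For both types, $v=O(V)$, and $v\le V$ if $\kappa=0$. Condition (15) holds for any prescribed $\nu$ once $\mu^+$ is small enough.

Finally, the map $\psi(a)/a\mapsto\psi(a^+)/a^+$ is continuous from $[0,Z]$ into itself. Cells can therefore be stacked upward indefinitely. The map also has a fixed point. Taking that point and $\mu=\mu^+$, rescaled copies of one cell tile all of $(0,\infty)$.

### 3.3 Settling-Time Analysis

**Theorem 3.** For the observer (1) under Assumptions 1 and 2, the following hold.

1. As $L\to\infty$, $T^*(L)=2\sqrt L+O(1)$ if $\kappa=0$, and $T^*(L)=\kappa^{-1}\ln L+O(1)$ if $\kappa>0$.

2. As $L\to\infty$, $T^*_\uparrow(L)\sim3(\pi L^2/2)^{1/3}$ if $\kappa=0$, and $T^*_\uparrow(L)\sim2\sqrt{\tau L/\kappa}$ if $\kappa>0$.

3. In each of these four cases, the class contains a single odd, locally Lipschitz injection for which $T_g(R,\epsilon)$ has the optimal order as $R\to\infty$, for every fixed $\epsilon>0$.

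**Proof:** The lower bounds are Theorems 1 and 2, since $\tau=\pi/2$ when $\kappa=0$. For the upper bounds, tile $(0,\infty)$ with one cell, take $\nu=1/L$, and choose the parameters below. The last two columns are upper bounds from Step 3 and Lemma 3.

| Cell | $V$ | $\ell$ | $\Theta(R)-\Theta(\epsilon)$ | $H$ |
|---|---|---|---|---|
| notch, $\kappa=0$ | $\sqrt L$ | $1/V$ | $\sqrt L+O(1)$ | $\sqrt L+O(1)$ |
| notch, $\kappa>0$ | $L$ | $1$ | $O(1)$ | $\kappa^{-1}\ln L+O(1)$ |
| step, $\kappa=0$ | $(L/\tau)^{1/3}$ | $\tau V$ | $(2+o(1))(\tau L^2)^{1/3}$ | $(1+o(1))(\tau L^2)^{1/3}$ |
| step, $\kappa>0$ | $L$ | $\sqrt{\kappa\tau L}$ | $(1+o(1))\sqrt{\tau L/\kappa}$ | $(1+o(1))\sqrt{\tau L/\kappa}$ |

In every row $E=O(1)$. Hence (16) proves statements 1 and 2.

For statement 3, fix a row and a large integer $j_0$, and take $\nu=1/2$. Tile $(0,1]$ using the parameters for $L=2^{j_0}$. Above $1$, for $j=j_0,j_0+1,\dots$, stack a block of $\lceil2^j/\ell\rceil$ cells with the parameters for $L=2^j$. Choose each endpoint value of $p$ small enough for both adjacent cells.

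Block $j$ has length at least $2^j$. Its crossing time is $O(2^{j/2})$, $O(1)$, $O(2^{2j/3})$ or $O(2^{j/2})$, according to the row. For large $R$, only blocks with $2^j=O(\ln R)$ meet $(0,R]$. Their total crossing time and the quantity $H$ are then of at most the claimed order. Intervals of unit length in $\ln x$ have bounded crossing time, so $E=O(\ln\ln R)$. Inequality (16) finishes the proof. ∎

**Remark 2.** Among injections with $xg(x)\ge0$, the same asymptotics hold if only $\hat d$ must be accurate. Indeed, if $|y|\le\epsilon$ on $[T,T+1]$, then $|\dot y|\le2\epsilon$ at some time in that interval, and hence $r(T+1)\le(3+\kappa)\epsilon$.

## 4 Numerical Illustration

The following values come from the estimate in the proof of Lemma 1; no simulation is used. Take the velocity-channel parameters of [1], namely $l_1=l_2=5$, $l_3=1$, $\alpha=0.5$, $\beta=2$ and $\Gamma=1.2$, and set $\|\phi\|=1$ and $k=0$. Start with $\hat\xi=\xi$ and $\hat d-d=J(a)$. Halving the disturbance error then takes at least $J(a)/(2.4a)$ seconds.

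| $a$ | Initial disturbance error | Halving time |
|---|---|---|
| 1 | 11 | more than 4.5 s |
| 4 | 94 | more than 9.7 s |
| 100 | 50150 | more than 208 s |

## 5 Conclusion

For a gradient neural network observer in noise-free steady cruise, this paper has found the optimal worst-case settling time over static injections, with sharp leading constants. The time is unbounded in the initial error, and requiring monotonicity changes its order of growth. The lower bounds apply to any guarantee for (1) that covers Assumption 1 and arbitrary initial errors. The matching designs use the values of $\omega$ and $\kappa$ and have steep slopes. No claim is made about their speed under noise, with a moving regressor, or with leakage and a nonzero disturbance.
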